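# Sharp Counterfactual Bounds for Stable and Monotone Mechanisms in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Lally, Kazemi and Paoletti bound the counterfactual transition probabilities of a Markov decision process (MDP) in closed form, assuming counterfactual stability and monotonicity. Their linear program enforces these assumptions only at the transition that occurred, so it admits mechanisms that violate them at other outcomes. We derive closed-form bounds for mechanisms that satisfy the assumptions whatever outcome occurs. Our intervals always lie inside theirs, and can reduce an interval of width arbitrarily close to 1 to a point. No valid bound computed from the same two transition distributions is narrower, and ours are exact for every MDP with at most two successors per state-action pair. With three successors, the two assumptions can be jointly unsatisfiable. Under stability alone, it is then NP-hard to tell whether the closed form is exact or off by a constant.

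## 1 Introduction

Counterfactual analysis of an MDP asks how a recorded trajectory would have unfolded under other actions. The answer depends on the causal mechanism behind the transitions, which the transition probabilities do not determine. Lally et al. [1] therefore bound the answer over many mechanisms. To make the bounds informative, they assume *counterfactual stability* [3] and introduce *counterfactual monotonicity*.

Stability, as defined in [3], is a property of a mechanism and applies to every outcome that might be observed. The program solved in [1] keeps only the constraints attached to the realised outcome. Their theorems are exact for that program, but the omitted constraints matter. Even with two states, where stability identifies the counterfactual, their interval can cover almost all of $[0,1]$. Restoring the constraints couples the different outcomes, and their case analysis no longer applies.

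**Contributions.**

- We solve the coupled problem in closed form, allowing arbitrary ties and zero probabilities (Theorem 4.1). The main step shows that, among exponentially many constraints, only those described by three likelihood-ratio thresholds are needed.
- We prove that these are the best bounds obtainable from the observed and counterfactual transition distributions. They are exact when every state-action pair has at most two successors (Theorem 4.3).
- We show that three successors already bring inconsistency and NP-hardness (Theorem 4.4).
- We obtain robust policies in polynomial time, with a guaranteed value at least that of [1] (Theorem 5.1).

## 2 Background

**Markov Decision Processes.** An MDP has finite sets of states $\mathcal S$ and actions $\mathcal A$, a transition function $P$ and a reward function $R$. For a pair $x=(s,a)$, we call $P(\cdot\mid x)$ a *row*, and the states in its support its *successors*. We observe a path $s_0,a_0,\dots,s_T$ of positive probability and write $x_t=(s_t,a_t)$. For a vector or matrix, evaluation at a set means summation over that set, and $z_+=\max(z,0)$.

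**Counterfactual Inference in MDPs.** A structural causal model sets $S_{t+1}=f(S_t,A_t,U_t)$. The noises $U_t$ are independent and, as in [1], their laws are chosen separately for each $t$. Put $Y_x=f(x,U_t)$. In the canonical representation [7], a *model* at time $t$ is any joint law of $(Y_x)_x$ whose marginals are the rows. Its counterfactual probabilities are
$$\tilde P_t(j\mid\tilde x)=\Pr(Y_{\tilde x}=j\mid Y_{x_t}=s_{t+1}).$$

**Partial Counterfactual Inference.** Table 1 lists the closest results. The sequel [2] extends the bounds of [1] to interval MDPs by optimising them over the uncertain rows, so it uses the same constraints. Haugh and Singal [4, 5] impose stability at all outcomes, as zeros in pairwise joint laws, and optimise numerically. Their exact program in [4] has exponentially many variables. We use their pairwise viewpoint, and the view of mechanisms as couplings in [6]. Zaffalon et al. [10] prove NP-hardness of causal inference on polytree graphs. Our hardness result concerns a single transition, for which the unconstrained bounds have a closed form.

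| Work | Assumptions | Result |
|---|---|---|
| Li and Pearl [8] | none | closed form |
| Zhang et al. [9] | ordered outcomes, $Y_0\le Y_1$ | closed form |
| Haugh and Singal [4, 5] | stability, all outcomes | numerical optimisation |
| Lally et al. [1, 2] | stability and monotonicity, realised outcome | closed form |
| This paper | stability and monotonicity, all outcomes | closed form and its limits |

*Table 1: Related bounds.*

## 3 Partial Counterfactual Inference via Couplings

### 3.1 Incorporating the Assumptions

**Definition 3.1 (Stability and monotonicity [1, 3]).** Let $x,x'$ have rows $p,q$, let $p_k>0$, and put $y_l=\Pr(Y_{x'}=l\mid Y_x=k)$. The conditions at the triple $(x,k,x')$ are:

- **(CS)** $y_l=0$ for every $l\ne k$ with $p_l>0$ and $q_k/p_k\ge q_l/p_l$.
- **(M)** $y_k\ge q_k$, and $y_l\le q_l$ for every $l\ne k$ with $p_l>0$.

**Definition 3.2 (Scope).** A model is

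- *local* if the conditions hold whenever $(x,k)=(x_t,s_{t+1})$;
- *anchored* if they hold whenever $x=x_t$ or $x'=x_t$;
- *global* if they hold at all triples.

We impose both conditions unless we say "CS alone". Fix a counterfactual pair $\tilde x$. Let $K^{\rm loc}$, $K^{\rm anc}$ and $K^{\rm glob}$ be the sets of distributions $\tilde P_t(\cdot\mid\tilde x)$ produced by the three classes. Then
$$K^{\rm glob}\subseteq K^{\rm anc}\subseteq K^{\rm loc}.\tag{1}$$
Theorems 4.1–4.3 of [1] give the coordinate ranges of $K^{\rm loc}$, and cannot be tightened if the assumptions are believed only at the realised transition. We compute the coordinate ranges of $K^{\rm anc}$ and then compare them with those of $K^{\rm glob}$.

### 3.2 Optimisation Procedure

Write $p=P(\cdot\mid x_t)$, $q=P(\cdot\mid\tilde x)$ and $i=s_{t+1}$. Let $\Omega$ be the union of the two supports, $n=|\Omega|$, and $r_k=q_k/p_k\in[0,\infty]$ for $k\in\Omega$. Complements are taken in $\Omega$. Define capacities
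$$
c(k,l)=\begin{cases}
\infty&\text{if }k=l\text{ or }(r_k,r_l)=(0,\infty),\\
p_kq_l&\text{if }r_k<r_l\text{ and }(r_k,r_l)\ne(0,\infty),\\
0&\text{otherwise.}
\end{cases}
$$
Under CS alone, replace $p_kq_l$ by $\infty$. A coupling $\Gamma$ of $p$ and $q$ is *admissible* if $\Gamma\le c$ entrywise.

**Lemma 3.3.** The following hold under CS and M, and under CS alone.

1. A coupling of two rows satisfies the conditions at all outcomes, in both directions, if and only if it is admissible.
2. An admissible coupling exists.
3. $K^{\rm anc}=\{\Gamma(i,\cdot)/p_i:\Gamma\text{ admissible}\}$. Any selection of one member of $K^{\rm anc}$ for each $\tilde x$ is realised by a single anchored model.

Our task is therefore to minimise and maximise $\Gamma(i,j)/p_i$ over admissible couplings.

## 4 Deriving Analytical Bounds

### 4.1 Analytical Bounds

Fix a next state $j$. If $q_j=0$, both bounds are zero, so assume $q_j>0$. For $D,C\subseteq\Omega$ let
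$$\Phi(D,C)=q(C)-p(D)+\sum_{\substack{k\in D,\ l\notin C\\ (k,l)\ne(i,j)}}c(k,l).$$
For states $u,v$, let $\mathcal X(u,v)$ be the family of *threshold sets*
$$X=\{k\in\Omega\setminus\{i,j\}:\ r_k\in J\cup(0,\alpha)\cup[r_u,\beta)\cup(r_v,\gamma)\},$$
where $J\subseteq\{0,\infty\}$ and $\alpha,\beta,\gamma\in\{0,\infty\}\cup\{r_k:k\in\Omega\}$. The intervals may be empty.

**Theorem 4.1.** Over anchored models satisfying CS and M, the values of $\tilde P_t(j\mid\tilde x)$ form exactly the interval with endpoints
$$
\tilde P^{UB}_t(j\mid\tilde x)=\frac1{p_i}\min\Big\{c(i,j),\ \min_{X\in\mathcal X(i,j)}\Phi\big((X\cup\{j\})\setminus\{i\},\ X\cup\{j\}\big)\Big\},
$$
$$
\tilde P^{LB}_t(j\mid\tilde x)=\frac1{p_i}\Big(-\min_{X\in\mathcal X(j,i)}\Phi\big(X\cup\{i\},\ (X\cup\{i\})\setminus\{j\}\big)\Big)_+ .
$$
This interval is contained in that of [1]. It takes $O(n^3)$ arithmetic operations to compute, whatever the size of the rest of the MDP.

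For example, suppose $0<r_1<\dots<r_n<\infty$ and $i<j$. Write $P_a=p([1,a])$ and $Q_a=q([1,a])$. For integers $0\le a<i\le b<j\le d\le n$, and possibly empty intervals $I,I'$ ending at $b,d$, put
$$\sigma(a,I,I')=(1-P_a)\big(Q_a+q(I)+q(I')\big)-p(I)\big(Q_b+q(I')\big)-p(I')Q_d .$$
Expanding $\Phi$ turns the theorem into
$$
\tilde P^{UB}_t=\min\Big\{q_j,\ \min_{a,b,d}\frac{\sigma(a,[i+1,b],[j,d])}{p_i}\Big\},\qquad
\tilde P^{LB}_t=\Big(q_j-\min_{a,b,d}\frac{\sigma(a,[i,b],[j+1,d])}{p_i}\Big)_+ .\tag{2}
$$

**Proof Sketch.** Flow duality expresses each bound as a minimum of $\Phi$ over exponentially many pairs $(D,C)$. We first reduce to pairs that agree outside $\{i,j\}$. Because the capacities are products, a state then belongs to the optimal set exactly when its ratio passes a test. As the ratio increases, the test can switch from failing to passing only at $r_i$ or $r_j$. This leaves at most three intervals. Appendix A.2 has the full proof.

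**Flexibility of Assumptions.** Without M the formulas simplify. Put $\delta=q-p$, and write $\{r>r_k\}$ for $\{l\in\Omega:r_l>r_k\}$, and similarly for other inequalities.

**Proposition 4.2.** Under CS alone, the sharp anchored bounds are zero if $j\ne i$ and $r_j\le r_i$. If $r_j>r_i$, they are given by
$$p_i\tilde P^{UB}_t=\min\big\{p_i,\ q_j,\ \delta(\{j\}\cup\{r>r_j\}),\ \delta(\{r\ge r_i\}\setminus\{i\})\big\},$$
$$p_i\tilde P^{LB}_t=\big(p_i+p(\{r\ge r_j\}\setminus\{j\})-q_i-q(\{r>r_i\}\setminus\{j\})\big)_+ .$$
If $j=i$, they are given by
$$p_i\tilde P^{UB}_t=\min\{p_i,q_i\},\qquad p_i\tilde P^{LB}_t=\Big(p_i-\delta(\{r>r_i\})+\sum_{k\ne i,\ r_k=r_i}(-\delta_k)_+\Big)_+ .$$

**Equivalence with Existing Work.** For disjoint supports every coupling is admissible, and we recover the Fréchet bounds of [1, 8]. For distinct ratios, Proposition 4.2 follows from [9, Theorem 3] applied to the ratio order. It adds only the treatment of ties and a shorter minimum. The product capacities of Theorem 4.1 are not present in [9].

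### 4.2 Optimality of the Bounds

By (1), our bounds hold for every global model. The next theorem shows that they use all the information in $p$ and $q$.

**Theorem 4.3.** Under CS and M, or under CS alone, $K^{\rm glob}=K^{\rm anc}$ in each of these cases:

1. every row is $p$, $q$ or a point mass;
2. every row has at most two successors.

In particular, any interval that depends only on $(p,q,i,j)$, and is valid for all global models of all MDPs, contains ours.

The number two cannot be increased.

**Theorem 4.4.** Consider MDPs with at most three successors per row.

1. There is a nonempty open set of triples of distributions on three states such that no MDP containing one of these triples has a global model satisfying CS and M.
2. Under CS alone, there is a constant $\eta>0$ for which it is NP-hard to distinguish
$$\min_{y\in K^{\rm glob}}y_j=\tilde P_t^{LB}(j\mid\tilde x)\qquad\text{from}\qquad\min_{y\in K^{\rm glob}}y_j\ge\tilde P_t^{LB}(j\mid\tilde x)+\eta,$$
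where $\tilde P_t^{LB}$ is the bound of Proposition 4.2.

The set $K^{\rm glob}$ in part 2 is nonempty, because the Gumbel-max model is stable [3, Theorem 2]. Anchored models, unlike global ones, always exist under both assumptions.

## 5 Robust Counterfactual Policies

Write $K_t^{\rm anc}(s,a)$ for the anchored set at time $t$ with $\tilde x=(s,a)$. Set $V_T=0$ and
$$V_t(s)=\max_{a}\Big[R(s,a)+\min_{y\in K_t^{\rm anc}(s,a)}\sum_l y_lV_{t+1}(l)\Big].\tag{3}$$
This is the usual robust recursion [14]. The inner minimum is over whole distributions, so nothing is lost by passing to intervals.

**Theorem 5.1.** The value $V_0(s_0)$ is the largest expected counterfactual return that a policy can guarantee against all sequences of anchored models, and the maximising actions in (3) achieve it. It is computable in polynomial time and is at least the pessimistic value of [1]. The guarantee also holds for global models.

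## 6 Evaluation

The comparisons below are exact calculations under CS and M.

**The opening example of [1].** In their Figure 1, $p=(0.1,0.5,0.4)$, $q=(0.08,0.1,0.82)$, and the first state is observed. After sorting by ratio, (2) gives Table 2. The other rows of that MDP are point masses, so our intervals are also the exact global ones.

| Next state | Lally et al. | Theorem 4.1 |
|---|---|---|
| first | $[0.18,\ 0.80]$ | $[0.40,\ 0.80]$ |
| second | $0$ | $0$ |
| third | $[0.20,\ 0.82]$ | $[0.20,\ 0.60]$ |

*Table 2: Counterfactual probability bounds.*

**The largest possible gain.** Suppose $p\neq q$ have the same support and $i$ is the unique state of least ratio. Theorem 4.3 of [1] bounds $\tilde P_t(i\mid\tilde x)$ by $[q_i,\ q_i/p_i]$. Column $i$ of our capacity matrix vanishes off the diagonal, so $\Gamma(i,i)=q_i$ and our interval is the point $q_i/p_i$. With two states, $p_i=\varepsilon$ and $q_i=\varepsilon(1-\varepsilon)$, the width falls from $(1-\varepsilon)^2$ to $0$.

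**Small interventions.** Proposition 4.2 gives
$$\tilde P_t(i\mid\tilde x)\ge1-d_{\rm TV}(p,q)/p_i .$$
So, as $q\to p$, the counterfactual outcome must converge to the observed one. The preceding example shows that the local bounds do not imply this.

## 7 Conclusion

Enforcing stability and monotonicity at every outcome narrows the bounds of [1] and still permits a closed form. Any further gain must use other rows of the MDP. Those rows give no gain when each has at most two successors. With three, they can make the assumptions contradictory, or make the bound under stability NP-hard to approximate.

**Future Work.** We have not determined the complexity of the global bounds under CS and M on MDPs where these are consistent. Extending Theorem 4.1 to the interval MDPs of [2] is also open.

## A Proofs

### A.1 Reduction to Couplings (Lemma 3.3)

**Part 1.** Cells with $p_k=0$ or $q_l=0$ vanish in every coupling. Consider $k\ne l$ with $p_k,q_l>0$.

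CS from $p$ to $q$ forbids this cell when $p_l>0$ and $r_l\le r_k$. CS from $q$ to $p$ forbids it when $q_k>0$ and $r_l\le r_k$. Since $r_k<\infty$ and $r_l>0$, each condition is equivalent to $r_l\le r_k$.

The off-diagonal part of M requires $\Gamma(k,l)\le p_kq_l$ when $p_l>0$ in one direction, and when $q_k>0$ in the other. Together they require it unless $(r_k,r_l)=(0,\infty)$. These are exactly the constraints $\Gamma\le c$.

The diagonal part of M reads $\Gamma(k,k)\ge p_kq_k$ in both directions. It is trivial unless $0<r_k<\infty$. In that case it follows from the capacities, since $\Gamma(k,k)\ge p_k-\sum_{l\ne k}p_kq_l=p_kq_k$.

**Part 2.** Put
$$\Gamma^0(k,l)=(p_kq_l-p_lq_k)_+\quad(k\ne l),\qquad \Gamma^0(k,k)=\sum_l\min\{p_kq_l,\ p_lq_k\}.$$
Row $k$ sums to $\sum_lp_kq_l=p_k$, and column $l$ sums to $\sum_kp_kq_l=q_l$. An off-diagonal entry is at most $p_kq_l$ and is positive only if $r_k<r_l$. So $\Gamma^0$ is admissible under both sets of assumptions.

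**Part 3.** Part 1 gives one inclusion. Conversely, choose an admissible coupling for each $\tilde x\ne x_t$. Draw $Y_{x_t}\sim p$. Then draw the other variables independently given $Y_{x_t}$, according to the chosen couplings. This model is anchored by part 1. The case $\tilde x=x_t$ is consistent with the formula, because the only admissible coupling of $p$ with itself is the identity. ∎

### A.2 Counterfactual Transition Probability Bounds (Theorem 4.1)

We use the bipartite form of Hoffman's circulation theorem [12]. Let $0\le\ell\le c$ be matrices with $\ell$ finite. A coupling of $p,q$ with $\ell\le\Gamma\le c$ exists if and only if
$$\ell(D^c\times C)\le q(C)-p(D)+c(D\times C^c)\qquad\text{for all }D,C\subseteq\Omega.\tag{4}$$

**Step 1: duality.** Call $(D,C)$ an *upper pair* if $i\notin D$ and $j\in C$, and a *lower pair* if $i\in D$ and $j\notin C$.

By Lemma 3.3, (4) holds for $\ell=0$. Raising $\ell(i,j)$ to $\lambda\le c(i,j)$ changes only the inequalities of upper pairs, which become $\lambda\le\Phi(D,C)$. Lowering $c(i,j)$ to $\lambda\ge0$ changes only those of lower pairs, which become $\lambda\ge-\Phi(D,C)$. Hence
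$$\max_\Gamma\Gamma(i,j)=\min\Big\{c(i,j),\min_{\rm upper}\Phi\Big\},\qquad\min_\Gamma\Gamma(i,j)=\Big(-\min_{\rm lower}\Phi\Big)_+ .\tag{5}$$
Both minima of $\Phi$ are finite, as the pairs $(\emptyset,\Omega)$ and $(\{i\},\Omega\setminus\{j\})$ show. Intermediate values of $\Gamma(i,j)$ are attained by convexity. This step also holds under CS alone.

**Step 2: from two sets to one.** Among the minimising pairs of one type, take one with $|C\setminus D|$ least. Diagonal capacities are infinite, so $D\subseteq C$, except that $i\in D\setminus C$ for a lower pair with $i=j$.

Suppose $k\in C\setminus D$, and it is not the case that $k=i=j$.

- If $q_k>0$, adding $k$ to $D$ changes $\Phi$ by at most $-p_k+p_kq(C^c)\le0$.
- If $p_k>0$, deleting $k$ from $C$ changes $\Phi$ by at most $-q_k+q_kp(D)\le0$.

One of these moves is available and preserves the type. Use the first if $k=j$, the second if $k=i$, and either available move otherwise. This contradicts the choice of the pair.

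So $D=C$ if $i\ne j$, and the two sets differ exactly in $i$ if $i=j$. The pair therefore has the form displayed in the theorem, for some subset $X$ of $\Omega'=\Omega\setminus\{i,j\}$. Write $\varphi(X)$ for the value of $\Phi$ at the pair of that form.

**Step 3: a membership test.** Put $(u,v)=(i,j)$ for upper pairs and $(u,v)=(j,i)$ for lower pairs. In both cases,
$$D\subseteq X\cup\{v\},\qquad C^c\subseteq(\Omega'\setminus X)\cup\{u\}.\tag{6}$$
Take a minimiser $X$ of $\varphi$ of least cardinality. For $k\in\Omega'$ put $\Delta_k=\varphi(X\cup\{k\})-\varphi(X\setminus\{k\})$. At least one of these two terms is finite, and $k\in X$ if and only if $\Delta_k<0$.

If $r_k=0$, then $\Delta_k=+\infty$ when $C^c$ contains a state of ratio $\infty$, and $\Delta_k=-p_kq(C)$ otherwise. If $r_k=\infty$, then $\Delta_k=-\infty$ when $D$ contains a state of ratio $0$, and $\Delta_k=q_k(1-p(D))$ otherwise. Within each of these two classes the sign does not depend on $k$. So $X$ contains all or none of each class in $\Omega'$, and this determines $J$.

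If $0<r_k<\infty$, then
$$\Delta_k=q_k-p_k+p_k\,q(C^c\cap\{r>r_k\})-q_k\,p(D\cap\{r<r_k\})=p_k\big(r_kA(r_k)-B(r_k)\big),$$
where
$$A(\rho)=1-p(D\cap\{r<\rho\})\ge0,\qquad B(\rho)=1-q(C^c\cap\{r>\rho\}).$$
Thus $k\in X$ if and only if $r_kA(r_k)<B(r_k)$. In particular, membership depends only on the ratio.

**Step 4: three intervals.** List the distinct positive finite ratios of $\Omega'$ in increasing order. Call a ratio *selected* if its states in $\Omega'$ lie in $X$. Suppose $\rho<\rho'$ are consecutive, $\rho$ is not selected, and $\rho'$ is selected. By (6),

- $A(\rho')=A(\rho)$ unless $\rho\le r_v<\rho'$;
- $B(\rho')=B(\rho)$ unless $\rho<r_u\le\rho'$.

If both equalities held, we would have
$$\rho'A(\rho')\ge\rho A(\rho)\ge B(\rho)=B(\rho'),$$
and $\rho'$ would not be selected.

So each maximal run of selected ratios starts at the first listed ratio, at the first one that is at least $r_u$, or at the first one that exceeds $r_v$. Such runs are cut out by intervals $(0,\alpha)$, $[r_u,\beta)$ and $(r_v,\gamma)$ respectively. The right endpoint is the next listed ratio, or $\infty$. For an unused interval it is $0$. Hence $X\in\mathcal X(u,v)$.

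Every threshold set gives a pair of the required type, so (5) yields the stated formulas. Containment in the interval of [1] follows from (1).

**Running time.** There are at most $4(n+2)^3$ threshold sets. Given one, separate $i$ and $j$, and split the other states by comparing their ratios with $0,\infty,r_i,r_j,\alpha,\beta,\gamma$. This produces a bounded number of blocks, on each of which membership in $D$ and $C$ is constant. The total capacity between two distinct nonempty blocks is $0$, $\infty$ or a product of their masses. After sorting and computing prefix sums, each value of $\Phi$ therefore takes $O(1)$ operations. ∎

### A.3 Bounds under Stability Alone (Proposition 4.2)

The zero case is immediate from the capacities. Order $\Omega$ partially by $k\preceq l$ if $k=l$ or $r_k<r_l$, and write ${\uparrow}D$ for the upward closure of $D$. The coupling $\Gamma^0$ only moves mass upwards, so $\delta(\Lambda)\ge0$ for every up-set $\Lambda$. We apply (5).

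**Upper bound.** An upper pair has finite value exactly when $C\supseteq\Lambda:={\uparrow}D$. Replacing it by $(\Lambda\setminus\{i\},\Lambda\cup\{j\})$ does not increase that value. So we minimise, over up-sets $\Lambda$,
$$\delta(\Lambda)+p_i\mathbf 1[i\in\Lambda]+q_j\mathbf 1[j\notin\Lambda].$$
Among up-sets with $i\in\Lambda$ or $j\notin\Lambda$, the minimum is $\min\{p_i,q_j\}$, attained at $\Omega$ or $\emptyset$. This settles $j=i$.

If $r_j>r_i$, the remaining up-sets are those between $\Lambda_0=\{j\}\cup\{r>r_j\}$ and $\Lambda_1=\{r\ge r_i\}\setminus\{i\}$, both included. If all states of $\Lambda$ have ratio at least 1, then $\delta(\Lambda)\ge\delta(\Lambda_0)$. Otherwise all states outside $\Lambda$ have ratio below 1, and $\delta(\Lambda)\ge\delta(\Lambda_1)$.

**Lower bound.** A lower pair has finite value exactly when $C$ contains both ${\uparrow}(D\setminus\{i\})$ and $({\uparrow}\{i\})\setminus\{j\}$. Since $j\notin C$, this forces $D\setminus\{i\}\subseteq\Lambda_2:=\{r\ge r_j\}\setminus\{j\}$.

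If $r_j>r_i$, the largest possible $D=\{i\}\cup\Lambda_2$ and the smallest possible $C=({\uparrow}\{i\})\setminus\{j\}$ are compatible, and give the formula.

If $j=i$, the states of $\{r>r_i\}$ lie in $C$ and can all be put in $D$. Each other state tied with $i$ is best put in both sets or in neither, and contributes $(-\delta_k)_+$ to $p(D)-q(C)$. ∎

### A.4 Exactness for Global Models (Theorem 4.3)

By Lemma 3.3, it suffices to extend any admissible $\Gamma$ to a model in which every two rows are admissibly coupled. A point mass has only one coupling with any row, and this is admissible by Lemma 3.3(2). So point masses impose no constraint.

**Case 1.** Draw $(Y,Y')\sim\Gamma$. Use $Y$ for every row equal to $p$, and $Y'$ for every row equal to $q$. If $p=q$ then $Y=Y'$, so this is well defined. Identity couplings are admissible, so the model is global. Applying this to an MDP whose only rows are $p$ and $q$ proves the last sentence of the theorem.

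**Case 2.** Two rows with two-point supports can be related in three ways.

- *Equal supports.* At most one off-diagonal cell is allowed, so the admissible coupling is unique and equals $\Gamma^0$. It is obtained by inverse-transform sampling from a common uniform variable.
- *Disjoint supports.* Every coupling is admissible.
- *One common state $k$.* The other two ratios are $0$ and $\infty$, so CS imposes nothing. Condition M says that the two indicators of outcome $k$ have nonnegative covariance.

Assign a uniform variable $\xi_e$ to each two-point support $e$, and generate all rows with that support from $\xi_e$ by inverse transform. Independent uniforms give a global model. This finishes the proof if $p$ or $q$ is a point mass, or if they have equal supports, because $\Gamma$ is then unique.

Otherwise let $e\ne e'$ be their supports. Draw $(Y,Y')\sim\Gamma$. Then draw $\xi_e$ and $\xi_{e'}$ independently and uniformly from the intervals that generate $Y$ and $Y'$. Both are marginally uniform. Keep all other uniforms independent.

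It remains to check M when $e\cap e'=\{k\}$. Let $Z,Z'$ be the outcomes of any rows supported on $e,e'$. The events $\{Z=k\}$ and $\{Y=k\}$ are nested. Hence $\Pr(Z=k\mid Y)$ is an affine function of $\mathbf 1[Y=k]$ with nonnegative slope, and likewise for $Z'$ and $Y'$. By conditional independence, $\operatorname{Cov}(\mathbf 1[Z=k],\mathbf 1[Z'=k])$ is a nonnegative multiple of $\operatorname{Cov}(\mathbf 1[Y=k],\mathbf 1[Y'=k])\ge0$. ∎

### A.5 Inconsistency (Theorem 4.4, Part 1)

On the states $\{0,1,2\}$ take the rows
$$p=(\tfrac13,\tfrac13,\tfrac13),\qquad p'=(0.2,\ 0.55,\ 0.25),\qquad q=(0.2,\ 0.8,\ 0),$$
with outcomes $Y,Y',Z$ in a global model.

Since $p'_2/p_2>p'_0/p_0$, CS excludes $Y'=0$ when $Y=2$. Since $p'_0/q_0>p'_1/q_1$, it excludes $Y'=1$ when $Z=0$. So $Y=2$ and $Z=0$ together force $Y'=2$.

Condition M gives $\Pr(Y=2,Z=1)\le p_2q_1$ and $\Pr(Y'=2,Z=0)\le p'_2q_0$. Therefore
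$$p_2-p_2q_1-q_2\le\Pr(Y=2,Z=0)\le\Pr(Y'=2,Z=0)\le p'_2q_0 .$$
This reads $1/15\le1/20$, a contradiction. The two ratio inequalities and this violation are strict, so they persist under small perturbations of the rows. ∎

### A.6 Hardness (Theorem 4.4, Part 2)

We use Petrank's theorem [13]. There is a rational $\zeta\in(0,1)$ for which it is NP-hard to distinguish 3-colourable graphs from graphs in which every 3-colouring leaves at least a fraction $\zeta$ of the edges monochromatic.

The reduction uses stability to prescribe pairwise intersection probabilities of events, as in Pitowsky's correlation polytopes [11]. Here the prescribed values are always feasible, so the hardness has to be placed in the query.

**Construction.** Let $G=(V,E)$ have $m\ge1$ edges. Let $H$ be the Cartesian product of $G$ with a triangle. Its vertices are the pairs $(v,\kappa)\in V\times\mathbb Z_3$. Its edges join $(v,\kappa)$ to $(v,\kappa')$ for $\kappa\ne\kappa'$, and $(v,\kappa)$ to $(v',\kappa)$ for $vv'\in E$. Form $H^+$ by adding two nonadjacent vertices $g,h$, each joined to every vertex of $H$.

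The states are the vertices of $H^+$ and one further state $z$. For a small rational $\varepsilon>0$, put
$$\rho=\frac{3\varepsilon}{2-\zeta/2},\qquad W=\frac{1+\rho}{1-\rho},$$
and assign weights $w_z=1$, $w_g=w_h=W$, and $w_u=\varepsilon$ for $u\in H$.

There is one action with support $\{z,u\}$ for each vertex $u$ of $H^+$, and one with support $\{z,u,u'\}$ for each edge $uu'$. From every state, an action moves to its support with probabilities proportional to the weights. We observe outcome $g$ under action $\{z,g\}$, and ask for the probability of $h$ under action $\{z,h\}$.

Let $F_u$ be the event that action $\{z,u\}$ has outcome $u$, and put $Z=F_g\cap F_h$. The queried probability is $2\Pr(Z)/(1+\rho)$. The lower bound of Proposition 4.2 is $2\rho/(1+\rho)$.

**Claim.** Events $(F_u)$ on an atomless probability space arise from a global CS model if and only if, for all vertices $u$ and edges $uu'$ of $H^+$,
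$$\Pr(F_u)=\frac{w_u}{1+w_u},\qquad\Pr(F_u\cup F_{u'})=\frac{w_u+w_{u'}}{1+w_u+w_{u'}}.\tag{7}$$

*Proof.* The ratio of any two rows is constant on their common support. So CS says precisely that, if both outcomes lie in the common support, they are equal. In particular, the outcome of an action does not depend on the starting state.

Outcome $z$ of action $\{z,u,u'\}$ excludes both $F_u$ and $F_{u'}$. Outcome $u$ implies $F_u$, and outcome $u'$ implies $F_{u'}$. This proves (7).

Conversely, assume (7). For each edge, partition $F_u\cup F_{u'}$ into a subset of $F_u$ of mass $w_u/(1+w_u+w_{u'})$ and a subset of $F_{u'}$ of mass $w_{u'}/(1+w_u+w_{u'})$. This is possible because the masses sum to that of the union, and neither exceeds the mass of its containing event. Assign outcomes $u$ and $u'$ on these parts, and $z$ elsewhere.

Two distinct supports meet in $\{z\}$ or in some $\{z,u\}$. In the first case there is nothing to check. In the second, an outcome in $\{z,u\}$ equals $u$ exactly on $F_u$, so the two outcomes agree whenever both lie in that set. ∎

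**Parameters.** Define
$$a=\frac{\varepsilon}{1+\varepsilon},\qquad b=\frac1{1+W}-\frac1{1+W+\varepsilon},\qquad o=2a-\frac{2\varepsilon}{1+2\varepsilon},\qquad d=a-2b.$$
Then (7) says that $\Pr(F_g)=\Pr(F_h)=(1+\rho)/2$ and, for vertices $u$ and edges $uu'$ of $H$,
$$\Pr(F_u)=a,\qquad\Pr(F_u\setminus F_g)=\Pr(F_u\setminus F_h)=b,\qquad\Pr(F_u\cap F_{u'})=o.\tag{8}$$
As $\varepsilon\to0$, we have $b\sim\varepsilon/4$, $d\sim\varepsilon/2$ and $o\sim2\varepsilon^2$. We can therefore fix $\varepsilon$, depending only on $\zeta$, so that
$$0<3d\le\rho<1,\qquad 0<2o\le b,\qquad 3b\le\frac{1-\rho}2,\qquad\rho^*:=\frac{6d-9o}{2-\zeta}>\rho .$$

**Case 1: $G$ has a proper 3-colouring $\chi$.** Then $(v,\kappa)\mapsto\chi(v)+\kappa$ properly colours $H$. Partition the probability space into $Z,Z_g,Z_h$, of masses $\rho$, $(1-\rho)/2$ and $(1-\rho)/2$. Put $F_g=Z\cup Z_g$ and $F_h=Z\cup Z_h$.

Build three events, one for each colour, as follows.

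- In $Z$, give them disjoint pieces of mass $d$.
- In $Z_h$, give them disjoint pieces of mass $b$.
- In $Z_g$, give each a private piece of mass $b-2o$, and give each pair its own shared piece of mass $o$.

The parameter inequalities ensure that the pieces fit. Let $F_u$ be the event of the colour of $u$. Then (8) holds, so by the claim a global model attains $\Pr(Z)=\rho$. The closed-form bound is exact.

**Case 2: every 3-colouring of $G$ leaves at least $\zeta m$ edges monochromatic.** Take any global model. By (8), $\Pr(F_u\cap Z)\ge d$ for each $u\in H$.

At a given sample point, let $n_v$ be the number of colours $\kappa$ for which $F_{(v,\kappa)}$ occurs. Let $N$ be the number of pairs $(vv',\kappa)\in E\times\mathbb Z_3$ for which both $F_{(v,\kappa)}$ and $F_{(v',\kappa)}$ occur.

Colour each $v$ with one of its occurring colours, or arbitrarily if $n_v=0$. A monochromatic edge either contributes to $N$ or has an endpoint with $n_v=0$. Since $\mathbf 1[n_v=0]\le1-n_v+\binom{n_v}2$,
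$$\zeta m\le N+\sum_v\deg(v)\Big(1-n_v+\binom{n_v}2\Big).$$

Integrate this over $Z$. We have $\sum_v\deg(v)=2m$ and
$$\mathbb E[n_v\mathbf 1_Z]\ge3d,\qquad\mathbb E\binom{n_v}2=3o,\qquad\mathbb EN=3mo.$$
It follows that $6md\le(2-\zeta)m\Pr(Z)+9mo$, that is, $\Pr(Z)\ge\rho^*$.

The construction has polynomial size, and the theorem follows with $\eta=2(\rho^*-\rho)/(1+\rho)$. ∎

### A.7 Robust Policies (Theorem 5.1)

Conditioning on the observed path constrains each $U_t$ separately. The noises therefore remain independent, and the counterfactual process is an MDP with kernels $\tilde P_t$.

In any sequence of anchored models, $\tilde P_t(\cdot\mid s,a)\in K_t^{\rm anc}(s,a)$. Backward induction shows that the maximising actions in (3) earn at least $V_t(s)$ from each $(t,s)$.

Conversely, choose a minimiser in (3) for every $(t,s,a)$. By Lemma 3.3(3), one sequence of anchored models realises all these choices. For that sequence, (3) is the ordinary Bellman recursion, so no policy earns more than $V_0(s_0)$.

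Each inner minimum is a linear program over admissible couplings, with $n^2$ variables and $O(n^2)$ constraints. The comparison with [1] follows from (1) by backward induction. The guarantee extends to global models because they are anchored. ∎
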